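\documentclass[runningheads,a4paper]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent{\bf Keywords:}\enspace#1}
\newcommand{\seb}{\subseteq}
\newcommand{\coNPpoly}{\mathrm{coNP/poly}}
\newcommand{\NPpoly}{\mathrm{NP/poly}}
\newcommand{\PPpoly}{\mathrm{PP/poly}}

\begin{document}
\mainmatter
\title{Random Social Influence as a Voting System: Expressiveness and Succinctness of Cascades and Random Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random Social Influence as a Voting System}
\institute{}
\maketitle

\begin{abstract}
In an {\em influence game} a team wins when the influence that it starts in a social network reaches enough agents. With fixed thresholds these games represent all simple games. We study the two standard random models of influence, declaring a team winning when its expected spread meets the quota. First, the linear threshold model with uniformly random thresholds is not complete: an explicit game on 169 players has no representation, whatever the number of auxiliary agents. Second, the independent cascade model is complete but, when all agents count equally, the game won by containing one of $k$ disjoint pairs needs $2^{\Theta(k)}$ agents, even with arbitrary real probabilities. With random thresholds $2k$ agents suffice. Among games whose minimal winning coalitions have bounded size, this determines the minor-closed classes that need only polynomially many agents. Finally, when a single target agent counts, we characterize the cascade games of polynomial size. They include all simple games in $\coNPpoly$, and a sequence of games belongs to $\coNPpoly$ exactly when it has such representations after the addition of two players who win together.
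\keywords{Spread of influence, Simple games, Independent cascade, Linear threshold, Lower bounds}
\end{abstract}

\section{Introduction}\label{sec:intro}

A group that wants a collective decision to pass rarely contains all the votes that it needs. It relies on its members convincing others, who in turn convince their own contacts. A social network, together with a rule for the spread of influence, therefore determines a voting system. It is natural to ask which voting systems arise in this way and how large the network has to be.

Molinero, Riquelme and Serna~\cite{MRS12} formalized this question through {\em influence games}. Some agents of a network are players, every agent has a fixed threshold, and a team wins if it activates at least a quota of agents. They showed that every simple game has such a representation, and that unions and intersections cost only a polynomial increase in size. Among the problems that they left open are to determine the games that need only polynomially many agents, and to understand the games defined by random models of influence. Their later studies of power and satisfaction~\cite{MRS13,MRS16} keep the thresholds fixed.

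The two random models in common use are the {\em independent cascade model} and the {\em linear threshold model with random thresholds}. Their theories run in parallel. In both, the expected spread is a coverage function~\cite{KKT03}, it is \#P-hard to compute~\cite{CWW10,CYZ10}, and it can be estimated by sampling the agents that reach a given one, as in~\cite{BBCL14}. The models differ as random processes on a fixed set of agents (see~\cite{CLC13}). That fact says little about influence games, where any number of auxiliary agents may be added and only the comparison of the spread with a quota has to be preserved. We are not aware of an earlier separation of the models under this notion of simulation.

We show that the two models define very different families of voting systems. Throughout, a team wins when its expected spread is at least the quota.

Our first result is that random thresholds do not capture the class of simple games. Let the players be the cells of a $13\times13$ board, and let a team win when it holds a complete row or a complete column. No network with random thresholds represents this game (Theorem~\ref{the:grid}). There is no restriction on the number of agents or on the precision of the weights, and agents may even be counted with arbitrary non-negative values.

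Our second result is an exponential lower bound for cascades. Cascades do represent every simple game. However, when all agents count equally, the game $\Pi_k$ won by containing one of $k$ disjoint pairs needs $2^{\Omega(k)}$ agents, and so does every game having $\Pi_k$ as a minor (Theorem~\ref{the:lower}). The bound is unconditional and allows arbitrary real probabilities. The game $\Pi_k$ belongs to the family of exponential dimension~\cite{FP01} which is shown, at the end of~\cite{MRS12}, to have linear representations with fixed thresholds. With random thresholds it needs no auxiliary agent at all. So neither random model simulates the other with polynomially many agents. Together with a theorem of Yolov~\cite{Yol16}, the bound also identifies the only obstruction for games whose minimal winning coalitions have bounded size: a minor-closed class of them needs polynomially many agents if and only if it omits some $\Pi_k$.

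Our third set of results concerns cascades in which only one agent counts, for instance the person who takes the decision. With fixed thresholds this variant adds nothing, because a few followers of that agent make the others irrelevant. With cascades it changes the answer. The games of polynomial size become exactly the thresholds of efficiently samplable coverage functions (Theorem~\ref{the:target}). They include the games of polynomial size of all the other models considered here, and all simple games in $\coNPpoly$. Moreover, a sequence of games is in $\coNPpoly$ if and only if it has such representations after the addition of two players who win together (Theorem~\ref{the:union}). Table~\ref{tab:results} gives an overview.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
 & Fixed & Random & Cascades, & Cascades,\\
 & thresholds & thresholds & unit values & one target\\\hline
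Represents every simple game & yes~\cite{MRS12} & {\bf no} & yes & yes\\
Agents needed for $\Pi_k$ & $O(k)$~\cite{MRS12} & $2k$ & $\boldsymbol{2^{\Theta(k)}}$ & $\boldsymbol{k^{O(1)}}$\\
Polynomial size for all games in $\coNPpoly$ & no~\cite{BW06,Tar88} & {\bf no} & {\bf no} & {\bf yes}\\\hline
\end{tabular}
\end{center}
\caption{The four families of games. The main new results are in bold face.\label{tab:results}}
\end{table}

The proofs borrow several ideas. Theorem~\ref{the:grid} splices walks, as in the lower bound for read-once branching programs that recognize permutation matrices~\cite{KMW91}. Here the splices are made at players, so the number of agents drops out of the count. Theorem~\ref{the:lower} uses an inequality of van den Berg and Kahn~\cite{BK01} to pass from probabilities to minimum cuts, and then a new lower bound for cuts. The closest results of that kind that we know~\cite{ZCJ09,KR13} concern networks that reproduce the exact values of a function, whereas we prescribe only one threshold. Theorem~\ref{the:target} follows the tradition of encoding counting problems in network reliability~\cite{Val79}.

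\section{Definitions and Preliminaries}\label{sec:defs}

For simple games we follow~\cite{TZ99}. A {\em simple game} $\Gamma$ consists of a finite set $N$ of players and a family of {\em winning} coalitions (or teams) that is closed under taking supersets. The other coalitions {\em lose}. The game is {\em nontrivial} if $N$ wins and $\emptyset$ loses. A coalition is {\em blocking} if its complement loses. Thus a coalition wins if and only if it meets all the minimal blocking coalitions. For disjoint sets $X_0,M\seb N$, the corresponding {\em minor} of $\Gamma$ is the game on $M$ in which $X$ wins when $X_0\cup X$ wins in $\Gamma$. Logarithms are in base 2.

\begin{definition}
The {\em pairs game} $\Pi_k$ has $2k$ players, divided into pairs $P_1,\dots,P_k$, and a coalition wins if it contains some $P_i$. A {\em transversal} of a collection of pairs is a set formed by one player from each of them.
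The {\em grid game} has as players the cells of a $13\times13$ board, and a coalition wins if it contains a {\em line}, that is, a row or a column.
\end{definition}

Let $G=(V,E)$ be a finite directed graph without loops, whose vertices are the {\em agents}, and let $w:E\to[0,1]$. We put $w(u,v)=0$ when $(u,v)\notin E$. A set $X\seb V$ activates a random set $F(X)\supseteq X$ according to one of the following rules.
\begin{itemize}
\item {\em Independent cascade.} Each edge $e$ is {\em live} with probability $w(e)$, independently, and {\em dead} otherwise. The set $F(X)$ consists of the agents reachable from $X$ by live edges.
\item {\em Random thresholds.} We require $\sum_u w(u,v)\le1$ for every $v$. Each agent draws an independent uniform threshold in $[0,1]$. It becomes active once the total weight of the edges that it receives from active agents is at least its threshold.
\end{itemize}
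The second rule also has a description by live edges~\cite{KKT03}. Let each agent $v$ independently select at most one incoming edge, choosing $(u,v)$ with probability $w(u,v)$, and call the selected edges live. Then $F(X)$ is distributed as the set reachable from $X$ by live edges.

\begin{definition}
A {\em cascade game}, or a {\em random threshold game}, is given by $(G,w)$ with the corresponding rule, {\em values} $\lambda:V\to\mathbb R_{\ge0}$, a real {\em quota} $q$ and a set of players $N\seb V$. A team $X\seb N$ wins if and only if
\[\sigma(X):=\sum_{v\in V}\lambda(v)\Pr[v\in F(X)]\ \ge\ q .\]
The game has {\em unit values} if $\lambda\equiv1$, so that $\sigma(X)$ is the expected size of $F(X)$. It has a {\em target} $t$ if $\lambda(t)=1$ and all other values are 0. When all the data are rational, the {\em size} of the game is the length of its binary description.
\end{definition}

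Unit values give the direct analogue of the influence games of~\cite{MRS12}.

\begin{example}\label{ex:pairs}
Let $k\ge2$ and $V=N=P_1\cup\dots\cup P_k$. Put an edge of weight $1/2$ from each member of $P_i$ to each member of $P_{i+1}$, with indices modulo $k$, and use random thresholds. A team containing a pair activates everybody. A team containing no pair activates nobody else when all the thresholds exceed $1/2$, which has positive probability. So with unit values and quota $2k$ we obtain $\Pi_k$.
\end{example}

In either model, let $R_v$ be the random set of players from which $v$ is reachable by live edges. If $v$ is a player, then $v\in R_v$. A team $X$ activates $v$ exactly when it meets $R_v$. Recall that a set function $h$ is {\em supermodular} if $h(X)+h(Y)\le h(X\cup Y)+h(X\cap Y)$ for all $X,Y$.

\begin{lemma}\label{lem:h}
Consider a nontrivial minor, given by $X_0$ and $M$, of a cascade game or a random threshold game. For nonempty $R\seb M$ and for $X\seb M$, define
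\[\mu(R)=\sum_{v\in V}\lambda(v)\Pr[R_v\cap X_0=\emptyset,\ R_v\cap M=R],\qquad h(X)=\sum_{\emptyset\ne R\seb M\setminus X}\mu(R).\]
Then $h$ is nonincreasing and supermodular, and there is $\theta>0$ such that $X$ wins in the minor if and only if $h(X)\le\theta$.
\end{lemma}

\begin{proof}
For each $R$, the indicator of $R\cap X=\emptyset$ is nonincreasing and supermodular in $X$. We also have $h(X)=\sigma(X_0\cup M)-\sigma(X_0\cup X)$. Hence the largest value of $h$ on a winning coalition is smaller than its smallest value on a losing one. Choose $\theta$ strictly between them. It is positive because $h\ge0$.\qed
\end{proof}

\section{Expressiveness}\label{sec:expr}

Cascades represent every simple game, even when all the probabilities are 1.

\begin{theorem}\label{the:complete}
A simple game with $n$ players and $b$ minimal blocking coalitions can be represented by a cascade game with unit values and $n+(n+1)b$ agents.
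\end{theorem}

\begin{proof}
For each minimal blocking coalition $B$ add $n+1$ agents, each receiving an edge of probability 1 from every member of $B$. A winning team activates all the added agents. A losing team activates at most $n+(n+1)(b-1)$ agents in total. The quota $(n+1)b$ separates the two cases.\qed
\end{proof}

This construction uses agents that are certainly convinced by any one of several players. With random thresholds an agent that receives edges from several players cannot behave in this way. The next theorem shows that no arrangement of auxiliary agents makes up for the loss.

\begin{theorem}\label{the:grid}
No random threshold game represents the grid game. This holds for any number of agents, any real weights and any non-negative values.
\end{theorem}

\begin{proof}
Suppose that there is a representation, and take $\mu$, $h$ and $\theta$ from Lemma~\ref{lem:h}, with $M=N$ and $X_0=\emptyset$. Each of the 26 lines wins, so
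\begin{equation}\label{eq:bad}
\sum\{\mu(R)\mid R\ne\emptyset,\ R\text{ is disjoint from some line}\}\le26\,\theta.
\end{equation}
A {\em diagonal} is a set with exactly one cell in each line. There are $13!$ diagonals. Call a diagonal $B$ {\em heavy} if $\mu(B)>\theta/2$. We bound the number of heavy diagonals from below and from above.

\smallskip\noindent{\em Most diagonals are heavy.}
The complement of a diagonal $B$ loses, so $\sum_{\emptyset\ne R\seb B}\mu(R)>\theta$. Let $B$ be a uniformly random diagonal, and let $R$ consist of $j$ cells in distinct rows and distinct columns, with $1\le j\le12$. Then
\[\Pr[R\seb B]=\frac{(13-j)!}{13!}\le\frac1{12}\cdot\frac{13-j}{13}.\]
The last factor is the probability that $R$ misses a uniformly random row. Since $h\le\theta$ on each row, the expectation of $\sum_{\emptyset\ne R\subsetneq B}\mu(R)$ is at most $\theta/12$. By Markov's inequality this sum is at least $\theta/2$ for at most one sixth of the diagonals. All the others are heavy, so there are at least $\frac56\cdot13!>5\cdot10^9$ heavy diagonals.

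\smallskip\noindent{\em Runs.}
Consider the Markov chain that moves from $v$ to $u$ with probability $w(u,v)$, and to an absorbing state $\dagger$ with the remaining probability. The {\em run} of a trajectory is its initial part, up to and including the first entry that is $\dagger$ or a repeated agent. Its {\em trace} is the set of players in the run. Following the selected edges backwards from $v$ shows that $R_v$ is distributed as the trace of the chain started at $v$. Give the starting point $v$ weight $\lambda(v)$. Under the resulting measure on trajectories, those with trace $R\ne\emptyset$ have measure $\mu(R)$.

Fix an ordered pair $(u,u')$ of cells in different rows and different columns. There are $169\cdot144$ such pairs.
\begin{itemize}
\item A {\em bridge} is a sequence of distinct agents from $u$ to $u'$ with exactly five players in its interior. Its weight is the product of its transition probabilities.
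\item A {\em frame} consists of two sequences. The first one ends at $u$ and the second one starts at $u'$. Taken together, their entries are distinct agents, except that the last entry of the second sequence is $\dagger$ or repeats another entry of the frame. Exactly eight players occur in a frame, including $u$ and $u'$. Its weight is the value of its first agent times the product of the transition probabilities within the two sequences.
\end{itemize}

Inserting any bridge between the two sequences of any frame gives a finite walk, which may have many repetitions. The trajectories that begin with this walk have measure equal to the product of the two weights. Their trace contains $u$, because nothing is repeated up to $u$. It contains only players of the frame or of the bridge, because the run is over by the end of the walk.

Different choices of frame and bridge give disjoint sets of trajectories. Indeed, the first sequence of the frame ends at the first visit to $u$, and the bridge ends at the next visit to $u'$. The second sequence then ends at the first later entry that is $\dagger$ or repeats an entry of the frame. So the trajectory determines both objects.

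\smallskip\noindent{\em Splicing.}
A {\em type} is a set of five rows and five columns. A frame has type $t$ if $t$ is the set of lines that its players miss. A bridge has type $t$ if $t$ is the set of lines that its interior players meet. Frames and bridges without a type are ignored. Let $a_t$ and $b_t$ be the total weights of the frames and of the bridges of type $t$.

If a bridge is inserted in a frame of a different type, the trace is nonempty and misses a line. Choose $t^*=t^*(u,u')$ maximizing $a_t$. By disjointness and~\eqref{eq:bad},
\begin{equation}\label{eq:splice}
\sum_{t\ne t^*}a_tb_t\le\sum_{t\ne t^*}a_{t^*}b_t\le26\,\theta .
\end{equation}

\smallskip\noindent{\em Few diagonals are heavy.}
Take a run whose trace is a diagonal, and let $u_1,\dots,u_{13}$ be its players in order of first appearance. The segments from $u_1$ to $u_7$ and from $u_7$ to $u_{13}$ have disjoint interiors. Hence one of these interiors does not contain the last entry of the run. That segment is a bridge, and the rest of the run is a frame of the same type. Fix one such decomposition for each run.

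Call a diagonal {\em exceptional} if one of its runs is decomposed at some pair $(u,u')$ with type $t^*(u,u')$. Such a diagonal contains $u$ and $u'$, and matches the five rows of $t^*(u,u')$ with its five columns, none of which contains $u$ or $u'$. So each pair accounts for at most $5!\,6!$ exceptional diagonals. By~\eqref{eq:splice}, the other diagonals have total measure at most $169\cdot144\cdot26\,\theta$. Therefore the number of heavy diagonals is at most
\[169\cdot144\cdot(5!\,6!+52)<2.2\cdot10^9,\]
which contradicts the lower bound.\qed
\end{proof}

\section{Number of Agents in Cascade Games}\label{sec:agents}

The minimal blocking coalitions of $\Pi_k$ are its $2^k$ transversals, so Theorem~\ref{the:complete} represents it with $O(k2^k)$ agents. In this section we show that exponential growth is necessary.

\begin{theorem}\label{the:lower}
A cascade game with unit values and arbitrary real probabilities that has $\Pi_k$ as a minor has at least $2^{k/115-2}$ agents.
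\end{theorem}

We first prove the analogous statement for minimum cuts. A minimum cut approximates the probability that an agent stays inactive only within a factor exponential in the number of agents, while a representation might separate winning from losing teams by an arbitrarily small margin. In the second subsection we create a sufficient margin by giving up a logarithmic number of pairs.

\subsection{Minimum Cuts}

Let $V$ be a set of $s$ vertices with capacities $c:V\times V\to[0,\infty]$. For $W\seb V$, put $c(W)=\sum_{a\notin W,\,b\in W}c(a,b)$. This function is submodular. Given $z\in V$ and $X_0\seb V$, define
\begin{equation}\label{eq:kappa}
\kappa(X)=\min\{c(W)\mid z\in W,\ W\cap(X_0\cup X)=\emptyset\},
\end{equation}
where the minimum of the empty set is $\infty$.

\begin{lemma}\label{lem:cuts}
Let $P_1,\dots,P_k\seb V$ be disjoint pairs, $k\ge1$, and let $\tau\in\mathbb R$ and $0<\alpha\le1$. Suppose that $\kappa(P_i)\ge\tau$ for all $i$, and that $\kappa(T)<\tau$ for at least $\alpha2^k$ transversals $T$. Then $k\le1+37\log(4ks/\alpha)$.
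\end{lemma}

\begin{proof}
Put $d=\log(4ks/\alpha)$ and assume that $k>37d+1$. We have $\tau>0$, and replacing each capacity by its minimum with $\tau$ preserves the hypotheses. So we take the capacities to be finite. For each transversal $T$ with $\kappa(T)<\tau$, fix a set $W_T$ attaining the minimum in~\eqref{eq:kappa}. The {\em density} of a family of transversals is its size divided by $2^k$.

\smallskip\noindent{\em Pruning.}
Start with the family $\mathcal T$ of these transversals. For a vertex $a$ and a member $p$ of one of the pairs, let
\[\mathcal T(a,p)=\{T\in\mathcal T\mid a\in W_T,\ p\in T\}.\]
As long as some $\mathcal T(a,p)$ is nonempty and has density less than $2^{-d}$, delete its members from $\mathcal T$. This happens at most $2ks$ times and removes density at most $\alpha/2$. At the end, $\mathcal T$ and all the nonempty families $\mathcal T(a,p)$ have density at least $2^{-d}$.

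Let $U$ be the union of the sets $W_T$ with $T\in\mathcal T$. For a set $S$, let $U_S$ be the union of those with $S\seb T$, which is empty if there are none. We write $U_p$ for $U_{\{p\}}$.

\smallskip\noindent{\em Residual capacities.}
If $z\in W$ and $T\in\mathcal T$, then $c(W\cap W_T)\ge c(W_T)$ by the choice of $W_T$. Submodularity gives $c(W\cup W_T)\le c(W)$. Applying this repeatedly we obtain two facts: every nonempty $U_S$ satisfies $c(U_S)<\tau$, and $c(U)\le c(W)$ whenever $z\in W\seb U$. In particular $\Delta:=\tau-c(U)$ is positive.

By the second fact and the max-flow min-cut theorem, there is a flow $\varphi$ of value $c(U)$ from $V\setminus U$ to $z$. (If $U=V$, take the zero flow.) Let $r(a,b)=c(a,b)-\varphi(a,b)+\varphi(b,a)\ge0$. This quantity vanishes on the arcs entering $U$. So, with
\[r(W):=\sum_{a\in U\setminus W,\ b\in W}r(a,b),\]
we have $c(W)=c(U)+r(W)$ whenever $z\in W\seb U$. The first fact now says that
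\begin{equation}\label{eq:small}
r(U_S)<\Delta\quad\text{for every }S,
\end{equation}
the case $U_S=\emptyset$ being trivial.

\smallskip\noindent{\em One member of a pair.}
Let $I$ be the set of indices $i$ such that each member of $P_i$ occurs in some $T\in\mathcal T$. Since $\mathcal T$ has density at least $2^{-d}$, we have $|I|\ge k-d$, and so $|I|-1>36d$.

Let $i\in I$ and $P_i=\{x,y\}$. Then $U_x\cup U_y=U$, while $U_x\cap U_y$ contains $z$ and avoids $X_0\cup P_i$. Hence
\[c(U_x)+c(U_y)\ge c(U)+c(U_x\cap U_y)\ge c(U)+\tau,\]
that is, $r(U_x)+r(U_y)\ge\Delta$. Choose $p_i\in P_i$ with $r(U_{p_i})\ge\Delta/2$, and let $E_i=(U\setminus U_{p_i})\times U_{p_i}$ be the set of arcs counted in $r(U_{p_i})$.

\smallskip\noindent{\em Members of three pairs.}
Choose distinct $i,j,l\in I$ uniformly at random, and put $S=\{p_i,p_j,p_l\}$. An arc $(a,b)\in E_i$ {\em survives} if $b\in U_S$ and $(a,b)\notin E_j\cup E_l$. Survival of the arcs of $E_j$ and $E_l$ is defined symmetrically. Condition on $i$ and fix $(a,b)\in E_i$. The arc can fail to survive in two ways.

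First, $(a,b)\in E_j$ implies $a\notin U_{p_j}$. As $a\in U$, the family $\{T\in\mathcal T\mid a\in W_T\}$ has density at least $2^{-d}$, and its members avoid every $p_j$ with $a\notin U_{p_j}$. So there are at most $d$ such indices, and
\[\Pr[(a,b)\in E_j\cup E_l]\le\frac{2d}{|I|-1}.\]

Second, as $b\in U_{p_i}$, the family $\mathcal T(b,p_i)$ has density at least $2^{-d}$. Call a two-element set $\{j,l\}\seb I\setminus\{i\}$ {\em bad} if no member of this family contains both $p_j$ and $p_l$. If there are $m$ disjoint bad sets, the density is at most $(3/4)^m$, so $m\le2.5d$. The union of a maximal collection of disjoint bad sets therefore has at most $5d$ elements, and it meets every bad set. Thus
\[\Pr[b\notin U_S]\le\frac{10d}{|I|-1}.\]

The two probabilities add up to less than $1/3$. So the expected $r$-weight of the surviving arcs of $E_i$ exceeds $\frac23\cdot\frac\Delta2=\frac\Delta3$, and the same holds for $E_j$ and $E_l$. The three sets of surviving arcs are disjoint. All their arcs are counted in $r(U_S)$, because $U_S$ is contained in each of $U_{p_i}$, $U_{p_j}$ and $U_{p_l}$. Hence the expectation of $r(U_S)$ exceeds $\Delta$, contradicting~\eqref{eq:small}.\qed
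\end{proof}

\subsection{From Cascades to Cuts}

We need two more lemmas. The first one is a case of the inequality of van den Berg and Kahn~\cite{BK01} (see also~\cite{BHK06}). We include their argument, written for directed graphs.

\begin{lemma}\label{lem:BK}
In the independent cascade model, fix an agent $z$ and let $g(X)=\Pr[z\notin F(X)]$. Then $g(X)g(Y)\le g(X\cup Y)g(X\cap Y)$ for all $X,Y\seb V$.
\end{lemma}

\begin{proof}
We use induction on $|V|$. We may assume that $z\notin X\cup Y$, since otherwise the left side is 0. Let $Z=X\cap Y$. If $Z=\emptyset$, the claim is Harris' inequality~\cite{Har60} for the decreasing events $z\notin F(X)$ and $z\notin F(Y)$.

Otherwise, let $g'$ be the corresponding function for the graph with $Z$ deleted. Let $\pi$ be the distribution of the set of agents outside $Z$ that receive a live edge from $Z$. It is a product distribution, so $\pi(S)\pi(S')=\pi(S\cup S')\pi(S\cap S')$. For $A\supseteq Z$, put $f_A(S)=\pi(S)\,g'((A\setminus Z)\cup S)$. Then $g(A)=\sum_Sf_A(S)$. By induction, and because $g'$ is nonincreasing,
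\[f_X(S)\,f_Y(S')\le f_{X\cup Y}(S\cup S')\,f_Z(S\cap S')\quad\text{for all }S,S'.\]
By the four functions theorem~\cite{AD78}, this implies $(\sum f_X)(\sum f_Y)\le(\sum f_{X\cup Y})(\sum f_Z)$.\qed
\end{proof}

\begin{lemma}\label{lem:double}
Let $e$ be a nonincreasing supermodular function on the subsets of $P_1\cup\dots\cup P_k$, with values in $\mathbb R\cup\{-\infty\}$, such that $e(P_i)\le0$ for all $i$. Let $\ell\le j\le k$ and $\gamma,\delta>0$. If $e\ge\delta$ on at least a fraction $\gamma$ of the transversals of $P_1,\dots,P_j$, then $e\ge\gamma\delta2^{\ell-1}$ on at least a fraction $\gamma/2$ of the transversals of $P_1,\dots,P_{j-\ell}$.
\end{lemma}

\begin{proof}
Write $e^+=\max(e,0)$. If $S$ is disjoint from $P_i=\{x,y\}$, then
\[e^+(S)\ge e^+(S\cup\{x\})+e^+(S\cup\{y\}).\]
When both terms on the right are positive this follows from supermodularity and $e(S\cup P_i)\le0$, and otherwise it follows from monotonicity. So, for a transversal $S$ of the first $j-\ell$ pairs, $e^+(S)$ is at least the sum of $e^+$ over its $2^\ell$ extensions to the first $j$ pairs. By averaging, at least a fraction $\gamma/2$ of the sets $S$ have $e\ge\delta$ on at least a fraction $\gamma/2$ of their extensions.\qed
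\end{proof}

\begin{proof}[of Theorem~\ref{the:lower}]
Let $s$ be the number of agents, and let the minor be given by $X_0$ and $M=P_1\cup\dots\cup P_k$. Take $\mu$, $h$ and $\theta$ from Lemma~\ref{lem:h}. For $z\in M$ and $X\seb M$, let $h_z(X)=\Pr[z\notin F(X_0\cup X)]$. We claim that
\begin{equation}\label{eq:sandwich}
\max_{z\in M}h_z(X)\le h(X)\le s^2\max_{z\in M}h_z(X).
\end{equation}
An agent $v$ contributes to $h(X)$ the probability that $R_v$ meets $M$ and avoids $X_0\cup X$. For $v=z\in M$ this is $h_z(X)$, which gives the first inequality. For general $v$, if this event occurs and $z\in R_v\cap M$, then $R_z\seb R_v$ avoids $X_0\cup X$. So $v$ contributes at most $\sum_{z\in M}h_z(X)$, which gives the second inequality.

Let $\ell$ be the integer with $48s^2\le2^\ell<96s^2$, and let $k'=k-1-2\ell$. We prove that
\begin{equation}\label{eq:goal}
k'\le1+37\log(48s^3).
\end{equation}
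We may assume that $k'\ge1$.

\smallskip\noindent{\em A constant margin.}
Let $P_k=\{x,y\}$, and let $T$ be a uniformly random transversal of the first $k-1$ pairs. Every nonempty $R\seb M\setminus P_k$ meets $T$ with probability at least $1/2$. So the expectation of $h(T\cup P_k)$ is at most $h(P_k)/2\le\theta/2$. By Markov's inequality, $h(T\cup P_k)\le3\theta/4$ for at least one third of the sets $T$. Both $T\cup\{x\}$ and $T\cup\{y\}$ lose, so for those sets
\[h(T)\ge h(T\cup\{x\})+h(T\cup\{y\})-h(T\cup P_k)\ge\tfrac54\theta .\]

\smallskip\noindent{\em A polynomial margin.}
Apply Lemma~\ref{lem:double} to $h-\theta$, with $\gamma=1/3$ and $\delta=\theta/4$. For at least one sixth of the transversals $S$ of the first $k-1-\ell$ pairs we get $h(S)\ge2^\ell\theta/24\ge2s^2\theta$. By~\eqref{eq:sandwich}, there is a single $z\in M$ such that $h_z(S)\ge2\theta$ for at least a fraction $1/(6s)$ of the transversals of those pairs.

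\smallskip\noindent{\em An exponential margin.}
The function $\log(h_z/\theta)$ is nonincreasing, it is supermodular by Lemma~\ref{lem:BK}, and it is at most 0 on every pair by~\eqref{eq:sandwich}. Apply Lemma~\ref{lem:double} to it, with $\gamma=1/(6s)$ and $\delta=1$. Since $2^\ell/(12s)\ge4s$, we get
\begin{equation}\label{eq:margin}
h_z(T)\ge2^{4s}\theta
\end{equation}
for at least a fraction $1/(12s)$ of the transversals $T$ of the first $k'$ pairs.

\smallskip\noindent{\em Passing to cuts.}
Put $c(a,b)=-\log(1-w(a,b))$ and define $\kappa$ by~\eqref{eq:kappa}. All the edges entering a set $W$ are dead with probability $2^{-c(W)}$. The agent $z$ stays inactive if and only if this happens for some $W$ that contains $z$ and avoids $X_0\cup X$. Therefore
\[2^{-\kappa(X)}\le h_z(X)\le2^{s-\kappa(X)}.\]
Let $\tau=-\log\theta$. Then $\kappa(P_i)\ge\tau$ for all $i$, and $\kappa(T)<\tau$ for every $T$ satisfying~\eqref{eq:margin}. Lemma~\ref{lem:cuts}, with $\alpha=1/(12s)$ and $k'\le s$, gives~\eqref{eq:goal}.

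Finally, $k\le2+2\log(96s^2)+37\log(48s^3)\le222+115\log s$, and so $s\ge2^{k/115-2}$.\qed
\end{proof}

Example~\ref{ex:pairs} and Theorems~\ref{the:complete}--\ref{the:lower} separate the two models in both directions.

\begin{corollary}
With unit values, some cascade game is not a random threshold game, and for every $k\ge2$ some random threshold game with $2k$ agents needs $2^{\Omega(k)}$ agents as a cascade game.
\end{corollary}

When the minimal winning coalitions are small, the pairs games are the only reason for needing many agents.

\begin{corollary}\label{cor:rank}
Fix $r\ge2$. Let $\Gamma$ be a nontrivial game with $n\ge2$ players whose minimal winning coalitions have at most $r$ members. Let $k$ be the largest integer such that $\Pi_k$ is a minor of $\Gamma$, with $k=0$ if there is none. The least number $s$ of agents in a cascade game with unit values representing $\Gamma$ satisfies
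\[2^{k/115-2}\le s\le n^{O(k+1)},\]
where the implied constant depends only on $r$. In particular, a minor-closed class of games whose minimal winning coalitions have at most $r$ members has such representations with polynomially many agents if and only if it omits some $\Pi_k$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{the:lower}. Yolov~\cite{Yol16} proved that a game with $m$ minimal winning coalitions, all of size at most $r$, and without $\Pi_{k+1}$ as a minor, has at most $\sum_{j\le kf(r)}\binom mj\binom r2^j$ minimal blocking coalitions, where $f(r)$ depends only on $r$. As $m\le n^r$, the upper bound follows from Theorem~\ref{the:complete}. The last statement follows from the two bounds, since $\Pi_k$ is a minor of $\Pi_{k+1}$.\qed
\end{proof}

\section{Cascade Games with a Target}\label{sec:target}

Inequality~\eqref{eq:sandwich} uses the fact that the players themselves are counted in the spread. We now allow arbitrary values. In this section all games are nontrivial, and {\em polynomial} means polynomial in the number $n$ of players along a sequence of games. Such a sequence belongs to a complexity class when the problem of recognizing its winning coalitions does. In particular, it is in $\coNPpoly$ when its losing coalitions are recognized by nondeterministic circuits of polynomial size.

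\subsection{Games of Polynomial Size}

\begin{definition}
A {\em counting presentation} of a simple game consists of a Boolean circuit, which maps each $\rho\in\{0,1\}^m$ to a coalition $Y(\rho)$, and an integer $0\le\theta\le2^m$, such that a nonempty coalition $X$ loses if and only if
\[H(X):=|\{\rho\mid X\seb Y(\rho)\}|>\theta .\]
Its size is the size of the circuit, inputs included. The circuit need not be monotone.
\end{definition}

Equivalently, $X$ wins when it meets the random set $N\setminus Y(\rho)$ with high enough probability. So these games are the thresholds of coverage functions that can be sampled by a circuit.

\begin{theorem}\label{the:target}
For a sequence of nontrivial simple games the following are equivalent.
\begin{enumerate}
\item[(a)] It is represented by cascade games of polynomial size with a target.
\item[(b)] It is represented by cascade games of polynomial size with arbitrary values.
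\item[(c)] It has counting presentations of polynomial size.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). To derive (c) from (b), scale the values and the quota so that the values are integers, and let $D$ be a common denominator of the probabilities. Let $\rho$ encode an agent $v$, an integer in $[0,\lambda(v))$, and an integer $\rho_e\in[0,D)$ for each edge $e$. Declare $e$ live when $\rho_e<Dw(e)$, and output $N\setminus R_v$. On strings that are not valid encodings, output $\emptyset$. For nonempty $X$ we have $H(X)=D^{|E|}(\sum_v\lambda(v)-\sigma(X))$, so a suitable $\theta$ gives a counting presentation.

It remains to derive (a) from (c). Assume that the gates have fan-in at most two. Number the inputs and the gates, together called {\em wires}, from 1 to $\ell$. For a player $p$, let $g_p$ be the wire that has value 1 exactly when $p\in Y(\rho)$. An {\em option} for a gate is an assignment of values to it and to its predecessors that respects the function of the gate. An option for an input is a value for it. Let $L$ be the total number of options, and put
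\[\varepsilon=2^{-m-2},\qquad\eta=2^{-L-2}\varepsilon^n,\qquad K=2^{-L}\varepsilon^n\eta^\ell .\]

The agents are the players, a {\em twin} $\bar p$ of each player $p$, a chain $c_0,\dots,c_\ell$, one agent for each option, two {\em literals} $z_{g,0}$ and $z_{g,1}$ for each wire $g$, and a {\em hub}. The target is $t=c_0$. We say that $v$ {\em listens to} $u$ when there is an edge $(u,v)$. The edges are the following.
\begin{enumerate}
\item For each wire $g$, the agent $c_{g-1}$ listens with probability $1/2$ to each option for $g$. Each option for $g$ listens with probability 1 to $c_g$ and to the literals of its assignment.
\item The agent $c_\ell$ listens with probability $1-\varepsilon$ to each player and to each twin. With probability 1, a player $p$ listens to $z_{g_p,0}$ and its twin listens to $z_{g_p,1}$.
\item Each literal listens with probability $1-\eta$ to the hub. The hub listens with probability 1 to all the players.
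\end{enumerate}

Explore from $t$, moving from listeners to the agents that they listen to, along live edges of kinds 1 and 2. Let $Z$ be the set of literals reached, and let $R$ be the set of players reached. With conditional probability $\eta^{|Z|}$, all the edges from the hub to $Z$ are dead and $R_t=R$. Otherwise $R_t=N$. Hence, for nonempty $X$,
\[\Pr[t\notin F(X)]=\mathbb E\big[\eta^{|Z|}\,\mathbf 1(R\cap X=\emptyset)\big].\]
If $c_\ell$ is reached, then an option for every wire is reached, so $Z$ contains a literal of every wire. We split the expectation into three parts.

If $c_\ell$ is not reached, then $R=\emptyset$. This part is a number $A$ that does not depend on $X$.

The outcomes in which $c_\ell$ is reached and $|Z|>\ell$ contribute at most $\eta^{\ell+1}=K/4$.

If $c_\ell$ is reached and $|Z|=\ell$, then $Z$ assigns one value to each wire and respects all the gates. So it is the computation of the circuit on a unique input $\rho$. For a given $\rho$, this occurs exactly when two independent conditions hold. First, for each wire the option that agrees with the computation must be the only one whose edge of probability $1/2$ is live. This has probability $2^{-L}$. Second, exactly $n$ of the $2n$ players and twins listen to a literal outside the computation, and their edges to $c_\ell$ must be dead. This has probability $\varepsilon^n$. Under these conditions $R\seb N\setminus Y(\rho)$, and each member of $N\setminus Y(\rho)$ belongs to $R$ with probability $1-\varepsilon$. So $\rho$ contributes exactly $K$ if $X\seb Y(\rho)$, and at most $\varepsilon K$ otherwise.

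Since $2^m\varepsilon=1/4$, the three parts give
\[A+KH(X)\ \le\ \Pr[t\notin F(X)]\ \le\ A+K\big(H(X)+\tfrac12\big).\]
With the quota $q=1-A-K(\theta+\frac12)$, a nonempty team wins exactly when $H(X)\le\theta$. The empty team loses, because $A\le1-2^{-L}$ and $K(\theta+\frac12)<2^{-L}$ imply $q>0$. The probabilities have polynomial length, and hence so do $A$ and $q$.\qed
\end{proof}

The network in this proof can be constructed in polynomial time. For the quota we claim only that it has polynomial length.

Call a game a {\em layer game} if, for some $k$, all the coalitions with more than $k$ players win and all those with fewer than $k$ lose.

\begin{corollary}\label{cor:classes}
The following sequences of nontrivial games are represented by cascade games of polynomial size with a target.
\begin{enumerate}
\item[(i)] Those in $\coNPpoly$, in particular the influence games of polynomial size with fixed thresholds.
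\item[(ii)] The random threshold games of polynomial size.
\item[(iii)] The layer games in $\PPpoly$.
\end{enumerate}
Furthermore, some sequence in (i) needs $2^{n^{\Omega(1)}}$ agents with fixed thresholds.
\end{corollary}

\begin{proof}
We give counting presentations. For (i), let $\rho$ consist of a coalition and a candidate certificate that it loses. Output the coalition if the certificate is valid and $\emptyset$ otherwise, and take $\theta=0$. For (ii), encode the selected edges as in the proof that (b) implies (c).

For (iii), as PP is closed under complement, there is a circuit $C$ of polynomial size such that $X$ loses if and only if $C(X,y)=1$ for more than half of the strings $y$. On $\rho=(Z,y)$, output $Z$ if $|Z|<k$, or if $|Z|=k$ and $C(Z,y)=1$. Otherwise output $\emptyset$. Let $\theta$ be half the number of strings $y$.

The last claim combines known results. With fixed thresholds and $s$ agents the activation ends within $s$ rounds, so the game is computed by $O(s^2)$ monotone weighted threshold gates with at most $s$ inputs each. Every such gate has a monotone circuit of size $s^{O(1)}$~\cite{BW06}. Tardos~\cite{Tar88} gave monotone functions in P whose monotone circuits have size $2^{n^{\Omega(1)}}$.\qed
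\end{proof}

\subsection{Unions}

With fixed thresholds, representations of polynomial size are closed under union~\cite{MRS12}. For cascades, the union with a single pair already singles out $\coNPpoly$. Given a game $\Gamma$ on $N$, let $\Gamma^+$ be the game on $N\cup\{a,b\}$, with two new players, in which $X$ wins if $X\cap N$ wins in $\Gamma$ or $\{a,b\}\seb X$.

\begin{theorem}\label{the:union}
A sequence of nontrivial simple games $\Gamma$ belongs to $\coNPpoly$ if and only if the games $\Gamma^+$ are represented by cascade games of polynomial size, with a target or, equivalently, with arbitrary values.
\end{theorem}

\begin{proof}
If the games $\Gamma$ are in $\coNPpoly$, so are the games $\Gamma^+$, and Corollary~\ref{cor:classes} applies.

Conversely, take a counting presentation of $\Gamma^+$ of polynomial size, and let $R(\rho)$ be the complement of $Y(\rho)$. For $X\seb N$, define
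\[u(X)=\theta-H(X\cup\{a,b\}),\qquad v(X)=H(X)-H(X\cup\{a,b\}).\]
We have $u(X)\ge0$ because $X\cup\{a,b\}$ wins. The number $v(X)$ counts the strings $\rho$ for which $R(\rho)$ avoids $X$ and meets $\{a,b\}$.

Let $X$ be nonempty. If $X$ wins in $\Gamma$, then $v(X)\le u(X)$. If $X$ loses, so does $X\cup\{a\}$. Then at least $u(X)+1$ strings have $R(\rho)\cap(X\cup\{a,b\})=\{b\}$. The same holds with $a$ and $b$ exchanged, so $v(X)\ge2u(X)+2$.

Next we approximate $u$ with polynomial advice, using the estimator of Karp, Luby and Madras~\cite{KLM89}. For $p\in N$, let $\Omega_p$ be the set of strings $\rho$ such that $R(\rho)$ contains $p$ and avoids $\{a,b\}$. Then
\[u(X)=u(\emptyset)+\Big|\bigcup_{p\in X}\Omega_p\Big|=u(\emptyset)+\sum_{p\in X,\ \Omega_p\ne\emptyset}|\Omega_p|\cdot\mathbb E_{\rho\in\Omega_p}\Big[\frac1{|R(\rho)\cap X|}\Big].\]
Each expectation lies in $[1/n,1]$. By Hoeffding's inequality and a union bound over $p$ and $X$, there are lists of $O(n^3)$ samples from each nonempty $\Omega_p$ that estimate all these expectations within $1/(10n)$. Take as advice these lists, the numbers $|\Omega_p|$ and $u(\emptyset)$. Since all the terms are non-negative, we can compute in polynomial time a number $\tilde u(X)$ between $0.9\,u(X)$ and $1.1\,u(X)$.

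Let $J(X)=1.2\,\tilde u(X)+1$. If $X$ wins, then $v(X)\le J(X)$. If $X$ loses, then $v(X)\ge1.5\,J(X)$. By the protocol of Goldwasser and Sipser~\cite{GS86}, the promise problem of accepting when a circuit has at least $1.5J$ satisfying inputs, and rejecting when it has at most $J$, belongs to AM and hence to $\NPpoly$. So the losing coalitions of $\Gamma$ are recognized in $\NPpoly$.\qed
\end{proof}

\begin{corollary}
Unless $\mathrm{NP}\seb\coNPpoly$, the cascade games of polynomial size with arbitrary values are not closed under union, and they do not contain all the simple games in NP.
\end{corollary}

\begin{proof}
Take $k$ pairs of players and read each transversal as a string of $k$ bits. Let a coalition win in $\Gamma$ if it has more than $k$ members, or if it is a transversal that encodes a satisfiable formula. These layer games are NP-complete. They have representations of polynomial size by Corollary~\ref{cor:classes}, also after adding $a$ and $b$ as dummy players. So does the game won by containing $\{a,b\}$. The union is $\Gamma^+$, which is in NP. By Theorem~\ref{the:union}, representing it in polynomial size would put $\Gamma$ in $\coNPpoly$.\qed
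\end{proof}

\section{Conclusions}

We have studied the voting systems defined by the expected spread of influence in the two standard random models. Random thresholds fail to represent some simple games at any size. Cascades represent all of them but, with unit values, need exponentially many agents for a game that both threshold models represent with linearly many. With a target, cascades of polynomial size contain the games of polynomial size of the other families, and their largest subclass closed under adding a winning pair consists of the simple games in $\coNPpoly$.

Several questions remain open. We have no characterization of the games that admit a random threshold representation, and the smallest game that does not may have far fewer than 169 players. For cascades with unit values, Corollary~\ref{cor:rank} covers only games with small minimal winning coalitions, and we have not optimized the constant $1/115$ in Theorem~\ref{the:lower}. The construction of Theorem~\ref{the:target} uses directed edges and exponentially small margins, and it would be interesting to know what remains of it on undirected graphs. Finally, one may let a team win when it reaches the quota with a prescribed probability. Our lower bounds use the linearity of the expected spread and do not address that definition.

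\end{document}
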